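\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Every Match Is an Experiment:\\ Regression Discontinuity Design without Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Centralized assignment generates research designs when it breaks ties with lottery numbers or test scores. For test scores, existing methods locate these designs at admissions cutoffs. But many mechanisms have no cutoffs, and in some a small change to one score reshuffles everyone's assignment. This paper shows that causal inference needs no structure on the mechanism. Suppose tie-breakers are independent across applicants, with smooth but unknown applicant-specific distributions. Then a single local propensity score, computed by re-running the match, eliminates omitted variables bias in every mechanism. Whenever applicants' own tie-breakers predict their own offers, it consistently estimates a convex average of causal effects, at a slow polynomial rate that is uniform over all mechanisms. Local randomization alone does not deliver this result, which is false without independence. When tie-breaker distributions are known, a second score attains the optimal regression discontinuity rate in every mechanism, up to logarithms. The role of sample size is played by the negative log probability of the realized offers.
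\end{abstract}

\section{Introduction}

Algorithms now allocate school seats, medical residencies, donated kidneys, and places for refugees. Their inputs are recorded and their rules are known, so they invite causal research. Abdulkadiro\u{g}lu, Angrist, Narita, and Pathak (2017) show how to extract a randomized trial from deferred acceptance (DA) with lottery tie-breaking. Their 2022 paper (AANP hereafter) extends this to tie-breakers like test scores. Near a cutoff, a smoothly distributed score is as good as a lottery number. A \emph{local propensity score} collects the resulting regression discontinuity (RD) experiments and allows applicants with different preferences and priorities to be pooled.

This argument combines a statistical assumption, that tie-breakers are independent and smooth, with a fact about one mechanism: large-market DA has fixed cutoffs. Fixed cutoffs make each applicant's offer a function of her own inputs, so that one match becomes many independent experiments. A residency match with couples need not have market-clearing cutoffs at all. Nor does an integer program that selects kidney exchanges or places refugee families.\footnote{See Roth and Peranson (1999), Abraham, Blum, and Sandholm (2007), and Ahani et al.\ (2021).} Here every offer can depend on every tie-breaker, and the researcher sees the market once. Does the research value of centralized assignment come from its cutoffs or from its tie-breakers?

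We show that the tie-breakers are enough. Theorem \ref{main} treats the mechanism as an arbitrary function from tie-breaker profiles to offers. It assumes no cutoffs, stability, monotonicity, large-market limit, or bound on one applicant's influence over others. Tie-breaker distributions are unknown and may vary freely with potential outcomes. A \emph{calibrated local propensity score} nevertheless balances observed and unobserved characteristics, using nonnegative weights. The only other requirement is a relevance condition: applicants' own tie-breakers must help predict their own offers.

The score is built by simulation. We redraw the tie-breakers of a few applicants, re-run the match, and fit the actual offers to the simulated ones. Whatever the fit misses turns out to be as good as randomly assigned. Whatever it captures is insensitive to any one competitor, and can be handled like an ordinary RD. The usual intuition for RD does not explain this. Proposition \ref{dep} gives a mechanism in which every tie-breaker is locally uniform, given all other tie-breakers and all potential outcomes, and yet an effect of one cannot be distinguished from an effect of zero.

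The rate in Theorem \ref{main} is very slow. Its content is that one estimator is consistent uniformly over all mechanisms. Theorem \ref{known} finds the right rate when the distribution of tie-breakers given type is known, while their relation to outcomes remains unknown and type-specific. If the realized offers had probability $e^{-h}$, the match is at least as informative, up to logarithms, as a textbook RD with $h$ observations.

Earlier work either restricts the mechanism or takes the randomization as known. Chen (2021) allows for estimated DA cutoffs that converge at the parametric rate, and Munro (2025) studies mechanisms with a cutoff structure. Narita and Yata (2021), whose simulated score is the closest antecedent of ours, cover general algorithms that treat each person as a function of her own inputs. Borusyak and Hull (2023) allow treatment to depend on everyone's shocks. They require exogenous shocks with a specified distribution, and obtain consistency under weak dependence. Klosin and Roth (2026) likewise start from a known assignment scheme. Our smoothness condition follows Lee (2008) and AANP.\footnote{The proofs borrow several ideas. Averaging over resamples stabilizes any algorithm (Soloff, Barber, and Willett, 2024). Forecasts can be chosen so that errors are orthogonal to earlier errors (Vovk, Takemura, and Shafer, 2005). Besag and Clifford (1989) start a Markov chain at the data, though theirs preserves a known distribution and can be run in reverse. Revealing coordinates in random order to limit dependence goes back at least to Montanari (2008). Proposition \ref{dep} combines logit choice with the exponential mechanism of McSherry and Talwar (2007).}

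Section \ref{setup} sets up the problem, and Section \ref{examples} illustrates the obstacles. Section \ref{score} defines the calibrated score and states the main theorem. Section \ref{rate} derives optimal rates. Proofs appear in the appendix.

\section{Using Any Match to Eliminate Omitted Variables Bias}\label{setup}

There are $N$ applicants. Applicant $i$ has a fixed type, consisting of preferences, priorities, and anything else the mechanism reads. She also has a random vector of tie-breakers $R_i\in[0,1]^V$. These may be lottery numbers, scores, or both. Only tie-breakers that apply to her are counted, so $V$ need not grow with the number of schools. Write $R=(R_1,\dots,R_N)$.

Let $D_i$ indicate an offer in the sector of interest, such as a seat at any highly rated school. A \emph{mechanism} is any measurable function
\[
M:([0,1]^V)^N\to\{0,1\}^N,\qquad D=M(R).
\]
Types, capacities, and rules are all absorbed in $M$. The researcher observes $R$ and can evaluate $M$ at any profile.

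\begin{assumption}\label{smooth}
(i) $R_1,\dots,R_N$ are independent. (ii) $R_i$ has a density $f_i$ with $|\log f_i(x)-\log f_i(y)|\le\Lambda\|x-y\|_\infty$ for all $x,y\in[0,1]^V$.
\end{assumption}

This is a uniform version of AANP's Assumption 1. It implies $e^{-\Lambda}\le f_i\le e^{\Lambda}$. Applicant characteristics, including potential outcomes, are held fixed, and the unknown $f_i$ may depend on them in any way. That dependence is the source of omitted variables bias. Each $f_i$ is sampled once, so none can be estimated.

Given scores $\psi_i\in[0,1]$, give applicant $i$ the overlap weight $|D_i-\psi_i|$ (Li, Morgan, and Zaslavsky, 2018). For a characteristic $w=(w_1,\dots,w_N)$, the weighted difference by offer status is
\[
\Delta(w)=\frac{\sum_iD_i(1-\psi_i)w_i}{\sum_iD_i(1-\psi_i)}-\frac{\sum_i(1-D_i)\psi_iw_i}{\sum_i(1-D_i)\psi_i},
\]
where $0/0=0$. We seek scores, computed without seeing $w$, that make $\Delta(w)$ small for any bounded $w$. The \emph{risk share}
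\[
\nu=\frac1N\sum_i|D_i-\psi_i|
\]
measures how much of the sample contributes.

A mechanism that ignores its tie-breakers offers no experiment, so some relevance condition is unavoidable. Take any fixed functions $\chi_i:[0,1]^V\to[-1,1]$ with $E[\chi_i(R_i)]=0$, and define \emph{relevance} as
\[
\kappa=\frac1N\sum_iD_i\chi_i(R_i).
\]
The researcher need not know the $\chi_i$. With $\chi_i(R_i)=E[D_i|R_i]-E[D_i]$, expected relevance is the average of $\Var(E[D_i|R_i])$.\footnote{For a simple sufficient condition, suppose a fixed share of applicants each have one set of own tie-breakers that guarantees an offer and another that precludes it, both with volume bounded below. Let $\chi_i$ be a positive constant on the first set, a negative constant on the second, and zero elsewhere, and set $\chi_i=0$ for other applicants. Then $\kappa$ is an average of independent terms and is bounded away from zero with probability approaching one.}

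Throughout, $K$ and $c$ denote positive constants that depend only on $V$ and $\Lambda$, and in Section \ref{rate} also on a smoothness index $\alpha$. They may change from line to line. They never depend on $N$ or $M$.

\section{Why Local Randomization Is Not Enough}\label{examples}

\subsection{Re-running the Match}

The natural way to extend AANP's score is to redraw tie-breakers within a bandwidth $\delta$, re-run the match, and record how often each applicant gets an offer. This can fail completely.

Split applicants into equal groups, labeled $w_i=0$ and $w_i=1$, with uniform scalar tie-breakers. Let $B$ be the parity of $\sum_j\lfloor LR_j\rfloor$ for a large $L$. Group $B$ faces a cutoff of $2/3$, and the other group faces $1/3$. The bit $B$ stands for an optimizer's unstable choice between two very different solutions.

When $L\delta$ is large, redrawing one applicant's tie-breaker, or everyone's, makes $B$ nearly a fair coin. All applicants with $R_i\in(1/3+\delta,\,2/3-\delta)$ therefore get a score near one-half. But these applicants receive offers exactly when they belong to group $B$. So $|\Delta(w)|\to1$ as $N\to\infty$, $\delta\to0$, and $L\delta\to\infty$. Simulation has mistaken one coin toss for thousands. A valid score must hold market-wide events like $B$ fixed, without being told what they are.

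\subsection{Smoothness without Independence}

One might still expect a general theorem to follow from applicants' imprecise control over their own scores. It does not.

\begin{proposition}[Local Randomization without Identification]\label{dep}
Let $V=1$ and $\Lambda>1$. For all large $N$, there is a mechanism in which a lower tie-breaker never hurts an applicant, and there are two models with binary outcomes, such that:
\begin{enumerate}
\item[(a)] In the first, Assumption \ref{smooth} holds, $\kappa\ge0.01$ with probability at least $1-N^{-1/2}$, and every offer has effect one.
\item[(b)] In the second, each $R_i$ satisfies Assumption \ref{smooth}(ii) conditional on all other tie-breakers and all potential outcomes, and every offer has effect zero.
\item[(c)] The distributions of tie-breakers, offers, and outcomes in the two models differ by at most $2/(\Lambda-1)$ in total variation.
\end{enumerate}
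\end{proposition}

The mechanism is of a familiar kind: it maximizes an objective that is linear in the scores of those selected. Any method that works for all mechanisms must therefore use independence across applicants in an essential way.

\section{The Calibrated Local Propensity Score}\label{score}

\subsection{Construction and Main Theorem}

Set $k=\lfloor N^{1/17}\rfloor$ and $m=k^7$. The score has three ingredients.

\emph{Redraws.} A \emph{redraw of length $t$} replaces each applicant's tie-breaker vector by a uniform draw, independently with probability $p_t=1-e^{-t/N}$. It affects about $t$ applicants. A \emph{step} is a redraw whose length is uniform on $[m,2m]$.

\emph{Calibration.} Take a target $d\in\mathbb R^N$ and fewer than $k$ regressors in $[-1,1]^N$, and let $z_i$ collect their values for applicant $i$. The \emph{logit fit} of $d$ has entries $1/(1+e^{-a'z_i})$, where $a$ minimizes
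\begin{equation}\label{logit}
\frac1N\sum_i\left[\log(1+e^{a'z_i})-d_i\,a'z_i\right]+\frac{\|a\|^2}{2k}.
\end{equation}
With no regressors, the fit is $1/2$. Given a starting profile $r$ and a target $d$, proceed as follows:
\begin{quote}
Draw $J$ uniformly from $\{0,\dots,k-1\}$. Take $J$ successive steps from $r$, reaching profiles $r^1,\dots,r^J$, and run the match at each.

Work backward. For $j=J,\dots,1$, let $Z^j$ be $M(r^j)$ minus its logit fit on $Z^{j+1},\dots,Z^J$.

Report the logit fit of $d$ on $Z^1,\dots,Z^J$.
\end{quote}
Let $\Phi(r,d)\in[0,1]^N$ be the expected report.

\emph{Bandwidth.} Lay a grid of mesh $\delta$ over $[0,1]^V$, shifted by $u\in[0,\delta)^V$. It cuts the cube into boxes, called cells. Let $Q(y,u)$ be the cell containing $y$. Each applicant gets an independent uniform shift $U_i$.

Write $R^{i\leftarrow y}$ for $R$ with $R_i$ replaced by $y$. The \emph{calibrated local propensity score} is
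\begin{equation}\label{psi}
\psi_i=\frac1{|Q(R_i,U_i)|}\int_{Q(R_i,U_i)}\Phi_i(R^{i\leftarrow y},D)\,dy.
\end{equation}
Applicant $i$'s tie-breaker moves within the bandwidth, while the target stays at the actual offers. Fitting to actual offers is what holds market-wide events fixed.

\begin{theorem}[Balance in Every Mechanism]\label{main}
Suppose Assumption \ref{smooth} holds and $0<\delta\le1$. For every mechanism, every $w\in[-1,1]^N$, and every choice of the $\chi_i$, there is a random variable $\xi\ge0$ with $E[\xi]\le KN^{-1/34}$ such that
\begin{align}
\nu\,|\Delta(w)|&\le K\delta\nu+\xi,\label{valid}\\
\delta\,|\kappa|&\le K\nu+\xi.\label{power}
\end{align}
In particular, with $\delta=N^{-1/68}$,
\begin{equation}\label{product}
E\,|\kappa\,\Delta(w)|\le KN^{-1/68}.
\end{equation}
\end{theorem}

Inequality \eqref{valid} says that the score balances $w$ unless the risk share, which is observed, is tiny. Inequality \eqref{power} says that the risk share cannot be tiny when tie-breakers are relevant. It is then at least of the order of the bandwidth, as in a one-cutoff RD. No mechanism can hide its marginal applicants.

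The proof rests on a range of redraw lengths that are at once small and large. Redrawing far fewer than $\sqrt N$ randomly chosen applicants leaves the distribution of the profile almost unchanged, whatever the $f_i$. This is where independence enters. The actual market then resembles a typical member of the simulated sequence. Residuals along that sequence are nearly orthogonal by construction, so few of them can be correlated with a fixed $w$. The actual residual is thus unlikely to be.

On the other hand, an average over redraws of many applicants is insensitive to a few more redraws. So the function $y\mapsto\Phi_i(R^{i\leftarrow y},D)$ behaves as if it had been fixed before $R_i$ was drawn. This function replaces AANP's large-market cutoff.

\subsection{Score Estimation}

The expectation in \eqref{psi} need not be computed. For each applicant, draw one $y$ uniformly from her cell, run the procedure once, and keep entry $i$ of the report. These estimates are unbiased for $\psi_i$ and independent across applicants given $R$ and the shifts. Theorem \ref{main} holds unchanged when they replace $\psi_i$. The total cost is at most $N^{18/17}$ runs of the match and as many small logit regressions.

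\subsection{Treatment Effect Estimation}

Let $Y_i=Y_i(0)+\beta_iD_i$, with potential outcomes in $[-1,1]$. Effects $\beta_i$ are unrestricted. As in AANP, the match is assumed to affect an applicant's outcome only through her own sector offer. Define $\hat\beta=\Delta(Y)$ and
\[
\bar\beta=\frac{\sum_iD_i(1-\psi_i)\beta_i}{\sum_iD_i(1-\psi_i)},
\]
a convex average of individual effects with observed weights. Since $\hat\beta-\bar\beta=\Delta(Y(0))$, Markov's inequality gives the following.

\begin{corollary}[Causal Effects from Any Match]
Consider any sequence of markets and mechanisms satisfying Assumption \ref{smooth} with fixed $V$ and $\Lambda$.
\begin{enumerate}
\item[(a)] For every $N$ and $\eta\in(0,1)$, the interval $\hat\beta\pm K\left(\delta+N^{-1/34}/(\eta\nu)\right)$ contains $\bar\beta$ with probability at least $1-\eta$.
\item[(b)] If $\delta=N^{-1/68}$ and $|\kappa|$ is bounded away from zero in probability, then $\hat\beta-\bar\beta=O_p(N^{-1/68})$.
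\end{enumerate}
\end{corollary}

Offers can also instrument for attendance, $C_i$. In the constant-effects model $Y_i=\beta C_i+\varepsilon_i$, we have $\Delta(Y)=\beta\Delta(C)+\Delta(\varepsilon)$. With bounded $\varepsilon_i$, the conditions in (b), and a first stage $\Delta(C)$ bounded away from zero, $\Delta(Y)/\Delta(C)$ is therefore consistent for $\beta$.

\section{How Large Is the Experiment?}\label{rate}

Non-lottery tie-breakers pose two problems: their distribution given type is unknown, and they predict outcomes. This section keeps the second problem and removes the first. We condition on types only, so a characteristic $W_i\in[-1,1]$ is now random.

\begin{assumption}\label{law}
(i) The pairs $(R_i,W_i)$ are independent across applicants. (ii) $R_i$ has a known density $f_i$ with $e^{-\Lambda}\le f_i\le e^\Lambda$. (iii) On any box with sides at most $\delta$, the unknown function $g_i(r)=E[W_i|R_i=r]$ is within $\Lambda\delta^\alpha$ of a polynomial of degree less than $\alpha$.
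\end{assumption}

Part (iii) is H\"older smoothness of order $\alpha>0$. The $g_i$ may be unrelated across applicants, so comparing applicants who have similar tie-breakers does not remove bias.

The \emph{sequential local score} examines applicants one at a time, in uniformly random order. The history $\mathcal H_{t-1}$ lists the first $t-1$ applicants, with their shifts, their tie-breakers, and those of their offers that were recorded. Let $\tilde f_i$ be the density of $R_i$ given this history. Round $t$ works as follows:
\begin{quote}
Draw the next applicant $i=i_t$ and a fresh shift. Call a cell $Q$ \emph{usable} if $\int_Q(\tilde f_i^{1/2}-f_i^{1/2})^2\le c_0|Q|$, where $c_0$ is the constant in Lemma \ref{cell}.

If $R_i$ lies in a usable cell $Q$, record $D_i$ and set $Z_t=D_i-q(R_i)$. Here $q$ is the best mean-square predictor of $D_i$ among polynomials of degree less than $\alpha$, conditional on $\mathcal H_{t-1}$ and $R_i\in Q$. Otherwise record no offer and set $Z_t=0$.
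\end{quote}
These conditional distributions are determined by $M$ and the $f_i$, though they may be expensive to compute. Let $v_t=E[Z_t^2|\mathcal H_{t-1}]$. Stop after round $\tau$, the first in which $\sum_{s\le t}v_s$ reaches a target $n$, or after round $\lfloor N/2\rfloor$ if that comes sooner. Define
\[
\Delta^*(W)=\frac{\sum_{t\le\tau}Z_tW_{i_t}}{\sum_{t\le\tau}Z_tD_{i_t}},
\]
counting a zero denominator as an infinite value. Finally, let $I(d)=-\log P(D=d)$ be the \emph{surprisal} of the offer vector $d$.

\begin{theorem}[Surprisal Is Sample Size]\label{known}
Suppose Assumption \ref{law} holds and $N\ge4$. For each $\eta\in(0,1)$ there is a constant $K_\eta$, depending only on $\eta,V,\Lambda,\alpha$, with the following property. Let $K_\eta\log^2N\le h\le N$, and set $\delta=(\log^2N/h)^{1/(2\alpha+1)}$ and $n=c\eta^2\delta^{-2\alpha}$. Then, for every mechanism,
\[
P\left(I(D)\ge h\ \text{ and }\ |\Delta^*(W)|>K_\eta\Big(\frac{\log^2N}{h}\Big)^{\alpha/(2\alpha+1)}\right)\le\eta.
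\]
\end{theorem}

With $W_i=Y_i(0)$, the theorem bounds the error of $\Delta^*(Y)$ as an estimate of a constant effect. When $\alpha\le1$, the predictor $q$ is a probability and $Z_tD_{i_t}\ge0$. The estimand is then a convex average even if effects vary.

If surprisal is proportional to $N$ and $\alpha=2$, the rate is the familiar $N^{-2/5}$, up to logarithms. The exponent cannot be improved. A median cutoff applied to $h$ applicants has surprisal $h\log2$, and the minimax rate in that design is $h^{-\alpha/(2\alpha+1)}$ (Stone, 1980; Porter, 2003). Some logarithm is needed too, since a single randomly awarded seat has surprisal $\log N$. In a pure lottery the $g_i$ are constant, and the same proof with $\delta=1$ gives the rate $(\log^2N/h)^{1/2}$.

The idea is that a mechanism can spoil an RD only by steering its decision boundaries away from applicants. To do so it must let offers depend on competitors' tie-breakers. That dependence is itself a source of random assignment, and the sequential score uses whichever source is present.

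\section{Summary and Next Steps}

Independent, smooth, and relevant tie-breakers make any assignment mechanism a research design. Cutoffs simplify the analysis but are not needed for it. A researcher who can re-run the match can balance unobservables without understanding how the match works. With known tie-breaker distributions, the size of the resulting experiment is at least the surprisal of its offers, up to logarithms.

The main open question is the distribution-free rate. The exponent in Theorem \ref{main} has not been optimized, and its bound is uninformative at realistic sample sizes. Where cutoffs are available, methods that use them remain preferable. We do not know whether the rate in Theorem \ref{known} can be attained for relevant mechanisms when the $f_i$ are unknown. Normal approximations and contrasts among many individual schools are also left open.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

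\section{Proof of Theorem \ref{main}}

Write $\ip xy=N^{-1}\sum_ix_iy_i$ and $\epsilon=k^{-1/2}\le KN^{-1/34}$. For $\phi:[0,1]^V\to[0,1]$, let $\phi_Q$ be its Lebesgue average over a cell $Q$ and $\bar\phi$ its average over the cube. $E_u$ averages over a uniform shift. By convexity,
\begin{equation}\label{mad}
E|X-x|\le2x(1-x)\quad\text{if $X\in[0,1]$ has mean $x$.}
\end{equation}

The first lemma is a form of the Poincar\'e inequality, proved by the standard chaining argument.

\begin{lemma}\label{grid}
$E_u\sum_Q|Q|\,\phi_Q(1-\phi_Q)\ge c\,\delta\,\bar\phi(1-\bar\phi)$.
\end{lemma}

\begin{proof}
Let $S$ be the integral of $\phi(x)(1-\phi(y))$ over pairs in the cube with $\|x-y\|_\infty\le\delta/2$. Such a pair shares a cell with probability at least $2^{-V}$, and $|Q|\le\delta^V$. So the left side is at least $(2\delta)^{-V}S$.

Take independent uniform $x,y$, set $L=\lceil2/\delta\rceil\le3/\delta$, and let $x_l=x+(l/L)(y-x)$. For numbers in $[0,1]$ we have $a_1(1-a_3)\le a_1(1-a_2)+a_2(1-a_3)$. Hence
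\[
\phi(x)(1-\phi(y))\le\sum_{l<L}\phi(x_l)(1-\phi(x_{l+1})).
\]
The points $x_l,x_{l+1}$ are within $\delta/2$ of each other and have joint density at most $L^V$. Taking expectations gives $\bar\phi(1-\bar\phi)\le L^{V+1}S$.
\end{proof}

The next lemma shows that what calibration misses is balanced.

\begin{lemma}\label{calib}
For any $w\in[-1,1]^N$, $E|\ip w{D-\Phi(R,D)}|\le K\epsilon$.
\end{lemma}

\begin{proof}
Take $k-1$ steps from $R^0=R$, reaching $R^1,\dots,R^{k-1}$. Define residuals $Z^{k-1},\dots,Z^0$ by the backward recursion, and let $a^j$ be the coefficient vector used for $Z^j$. The first-order conditions for \eqref{logit} give $\ip{Z^j}{Z^l}=a^j_l/k$ for $l>j$. For a binary target the average in \eqref{logit} is nonnegative, and it equals $\log2$ at $a=0$. So $\|a^j\|^2\le2k\log2$, and
\[
\sum_{j\ne l}\ip{Z^j}{Z^l}^2\le4\log2.
\]
The Gram matrix of the residuals has diagonal entries at most one, so its largest eigenvalue is below $3$. On every path, therefore, $\sum_j\ip w{Z^j}^2\le3$ and
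\begin{equation}\label{bessel}
\frac1k\sum_{j=0}^{k-1}|\ip w{Z^j}|\le\sqrt{3/k}.
\end{equation}

Let $G_J(r)\in[0,1]$ be the expectation of $|\ip w{M(r)-\text{report}}|$ when the procedure starts at $r$, takes $J$ steps, and has target $M(r)$. By the Markov property, $E|\ip w{Z^j}|=E\,G_{k-1-j}(R^j)$.

Conditional on the total length $t\le2km$ of the first $j$ steps, $R^j$ has independent components with densities $f_i+p_t(1-f_i)$. Each has $\chi^2$ divergence at most $p_t^2e^\Lambda$ from $f_i$. The Kullback--Leibler divergence of $R^j$ from $R$ is thus at most $e^\Lambda t^2/N$. By Pinsker's inequality, their laws differ in total variation by at most
\[
Kkm/\sqrt N=Kk^8/\sqrt N\le K\epsilon.
\]
With \eqref{bessel}, this gives $k^{-1}\sum_JE\,G_J(R)\le K\epsilon$. Jensen's inequality completes the proof.
\end{proof}

We now show that $\Phi$ is stable in both of its arguments.

\begin{lemma}\label{stable}
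Fix a profile $r$, a target $d\in\{0,1\}^N$, and an applicant $i$.
\begin{enumerate}
\item[(a)] If $\tilde r$ is a redraw of $r$ of length $s\le m$, then $E|\Phi_i(\tilde r,d)-\Phi_i(r,d)|\le2\sqrt{s/m}$.
\item[(b)] Sample $b$ applicants uniformly with replacement. Let $\tilde d_j$ be $Nd_j/b$ times the number of times $j$ is sampled. Then $E|\Phi_i(r,\tilde d)-\Phi_i(r,d)|\le k^2/\sqrt b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T_t$ take expectations over a redraw of length $t$, so that $T_sT_t=T_{s+t}$. Conditioning on the first step gives
\[
\Phi_i(\cdot,d)=\frac1m\int_m^{2m}T_tG\,dt
\]
for some function $G$ with values in $[0,1]$. Shifting the range of integration by $s$ shows that $|E\Phi_i(\tilde r,d)-\Phi_i(r,d)|\le s/m$.

It remains to bound the variance of $T_tG(\tilde r)$ for $t\ge m$. Consider one applicant $j$. Let $X$ be her tie-breaker after length $s$, and $X'$ after a further length $t$. For a function $g$ with mean $\bar g$ and variance $\sigma^2$ under the uniform law,
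\[
\Var\,g(X)=p_s\sigma^2+p_s(1-p_s)(g(r_j)-\bar g)^2.
\]
The same formula holds for $X'$ with $p_{s+t}$ in place of $p_s$. Also, $E[g(X')|X]=(1-p_t)g(X)+p_t\bar g$. Comparing terms,
\[
\Var\,E[g(X')|X]\le\frac{(1-p_t)p_s}{p_{s+t}}\Var\,g(X')\le\frac st\,\Var\,g(X').
\]
Applicants are redrawn independently, so the conditional expectation operator for the whole profile is the tensor product of these operators. Each preserves constants and means, and has norm at most $\sqrt{s/t}\le1$ on mean-zero functions. The product has the same bound on mean-zero functions. Hence $\Var\,T_tG(\tilde r)\le s/m$. Averaging over $t$ preserves this bound, and (a) follows.

(b) The regressors do not depend on the target, so condition on them. The target enters \eqref{logit} only through the vector $\theta=(\ip d{Z^j})_{j\le J}$. Replacing $d$ by $\tilde d$ changes $\theta$ by a vector with mean squared norm at most $k/b$. The objective is $1/k$-strongly convex, so $a$ is $k$-Lipschitz in $\theta$. Entry $i$ of the fit is $\sqrt k$-Lipschitz in $a$. Multiplying these bounds gives (b).
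\end{proof}

Define the random functions $\phi_i(y)=\Phi_i(R^{i\leftarrow y},D)$. Then $\phi_i(R_i)=\Phi_i(R,D)$ and $\psi_i=(\phi_i)_{Q(R_i,U_i)}$. The next lemma says that, in averages, these functions can be treated as fixed.

\begin{lemma}\label{decouple}
Let $\gamma_i(y,x_1,x_2)\in[-1,1]$ be fixed functions that are $1$-Lipschitz in each of $x_1,x_2\in[0,1]$. Put
\[
X_i(\phi)=\gamma_i\big(R_i,\phi(R_i),\phi_{Q(R_i,U_i)}\big)-E_u\int\gamma_i\big(y,\phi(y),\phi_{Q(y,u)}\big)f_i(y)\,dy.
\]
Then $E|N^{-1}\sum_iX_i(\phi_i)|\le K\epsilon$.
\end{lemma}

\begin{proof}
Set $b=k^5$, $s=k^6$, and $p=p_s$. Since $s\le N$, we have $pN\ge s/2$ and $1-p\ge1/e$. Let $\tilde R$ be a redraw of $R$ of length $s$, and let $A$ be the set of applicants redrawn. Form $\tilde D$ from $D$ and an independent sample of $b$ applicants, as in Lemma \ref{stable}(b). Put $\tilde\phi_i(y)=\Phi_i(\tilde R^{i\leftarrow y},\tilde D)$. We make three comparisons.

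First, $A$ is independent of $(R,U)$ and $|X_i|\le2$. Therefore
\[
E\Big|\frac1N\sum_iX_i(\phi_i)-\frac1{pN}\sum_{i\in A}X_i(\phi_i)\Big|\le\frac2{\sqrt{pN}}\le K\epsilon.
\]

Second, fix $R$, $U$, $i$, and $y$. The profile $\tilde R^{i\leftarrow y}$ is a redraw of $R^{i\leftarrow y}$ conditioned on $i$ being left alone, an event of probability $1-p$. Lemma \ref{stable} gives
\[
E\big[|\tilde\phi_i(y)-\phi_i(y)|\ \big|\ R,U\big]\le2e\sqrt{s/m}+k^2/\sqrt b\le K\epsilon.
\]
This holds for every $y$, including $y=R_i$. The Lipschitz property then gives $E|X_i(\tilde\phi_i)-X_i(\phi_i)|\le K\epsilon$. Both terms are independent of whether $i\in A$, so
\[
E\,\frac1{pN}\sum_{i\in A}|X_i(\tilde\phi_i)-X_i(\phi_i)|\le K\epsilon.
\]

Third, condition on $A$, $\tilde R$, and the identities of the $b$ sampled applicants. The pairs $(R_i,U_i)$ for $i\in A$ remain independent with their original laws. The functions $\tilde\phi_i$ depend on these pairs only through $\tilde D$, which has at most $2^b$ possible values. Substitute any one of these values for $\tilde D$. Then $\sum_{i\in A}X_i(\tilde\phi_i)$ becomes a sum of independent, centered, bounded terms. Hoeffding's maximal inequality bounds the expected maximum of the $2^b$ absolute sums by $K\sqrt{b|A|}$. Hence
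\[
E\Big|\frac1{pN}\sum_{i\in A}X_i(\tilde\phi_i)\Big|\le K\sqrt{\frac b{pN}}\le K\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\xi$ denote a nonnegative variable with mean at most $K\epsilon$, which may change from line to line. Define
\[
\sigma_i=E_u\sum_Q(\phi_i)_Q\big(1-(\phi_i)_Q\big)\int_Qf_i,\qquad\bar\sigma=\frac1N\sum_i\sigma_i.
\]
We apply Lemma \ref{decouple} three times.

Take $\gamma_i=x_2(1-x_2)$. Since $\psi_i(1-\psi_i)\le|D_i-\psi_i|$, we get $\bar\sigma\le\nu+\xi$.

Next take $\gamma_i=w_i(x_1-x_2)$. On any cell, $\phi-\phi_Q$ has Lebesgue integral zero, and $0\le f_i-\inf_Qf_i\le K\delta\inf_Qf_i$. By \eqref{mad},
\[
\Big|\int_Q(\phi-\phi_Q)f_i\Big|\le K\delta\,\phi_Q(1-\phi_Q)\int_Qf_i.
\]
So $|\ip w{\Phi(R,D)-\psi}|\le K\delta\bar\sigma+\xi$. Combining this with Lemma \ref{calib},
\begin{equation}\label{moment}
|\ip w{D-\psi}|\le K\delta\nu+\xi.
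\end{equation}
Let $\bar w_1$ and $\bar w_0$ be the two weighted means in $\Delta(w)$. Direct calculation gives
\[
\nu\Delta(w)=2\ip w{D-\psi}-(\bar w_1+\bar w_0)\ip{\mathbf 1}{D-\psi}.
\]
Applying \eqref{moment} to $w$ and to $\mathbf 1$ proves \eqref{valid}.

Finally take $\gamma_i=\chi_i(y)x_2$. Using $\int\chi_if_i=0$, then \eqref{mad}, then Lemma \ref{grid},
\[
\Big|E_u\int\chi_i(y)(\phi_i)_{Q(y,u)}f_i(y)\,dy\Big|\le2e^\Lambda\bar\phi_i(1-\bar\phi_i)\le K\sigma_i/\delta.
\]
Thus $|\kappa|\le\nu+|N^{-1}\sum_i\psi_i\chi_i(R_i)|\le\nu+K\bar\sigma/\delta+\xi$, which proves \eqref{power}.

For \eqref{product}, let $x=(|\Delta(w)|-K\delta)_+\le2$, with $K$ as in \eqref{valid}. Then $\nu x\le\xi$, and multiplying \eqref{power} by $x$ gives $\delta|\kappa|x\le K\xi$. Since $|\kappa|\le1$, we obtain $E|\kappa\Delta(w)|\le K(\delta+\epsilon/\delta)$.

Given $D$, both $\nu$ and $\ip w{D-\psi}$ are affine in $\psi$, with coefficients of size at most $1/N$. Using the simulated scores changes each by at most $N^{-1/2}$ in mean. So \eqref{moment} and \eqref{power}, and with them the theorem, also hold for simulated scores.
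\end{proof}

\section{Proof of Theorem \ref{known}}

We use Han's inequality for relative entropy (Boucheron, Lugosi, and Massart, 2013, Chapter 4), in its iterated form. If $P$ is a product measure on $L$ coordinates, $P'$ is any probability measure, and $B$ is a uniformly random set of $j$ coordinates, then the marginals satisfy
\begin{equation}\label{han}
E\,\KL(P'_B\|P_B)\le(j/L)\,\KL(P'\|P).
\end{equation}
We also use two elementary facts. An indicator with mean $x$ has entropy at most $x(1+\log N)+1/N$. For densities $f$ and $\tilde f$, we have $f\le2\tilde f+2(\tilde f^{1/2}-f^{1/2})^2$ and $\int(\tilde f^{1/2}-f^{1/2})^2\le\KL(\tilde f\|f)$.

Fix a history, a remaining applicant $i$, and a shift. Let $\mu$ be the conditional law of $(R_i,D_i)$. Let $a_Q=\min_{d\in\{0,1\}}\mu(R_i\in Q,D_i=d)$ be the mass of the less likely offer status in cell $Q$.

\begin{lemma}\label{cell}
There is a constant $c_0>0$ such that, on every usable cell,
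\[
\int_Q(D_i-q)^2d\mu\ge c\,a_Q\qquad\text{and}\qquad\int_Q|D_i-q|\,d\mu\le Ka_Q.
\]
\end{lemma}

\begin{proof}
Rescale $Q$ to the unit cube and divide all masses by $|Q|$. Take $c_0\le1$. Usability implies that $\mu$ has total mass at most $K$, and that $\tilde f_i\ge e^{-\Lambda}/4$ outside a set of volume $4e^\Lambda c_0$. A polynomial $q$ of degree less than $\alpha$ is $K\|q\|_\infty$-Lipschitz, so $|q|\ge\|q\|_\infty/2$ on a set of volume $c$. For small $c_0$, therefore, $\int q^2d\mu\ge c\|q\|_\infty^2$. None of these constants depends on $c_0$.

By symmetry, suppose $a_Q=\mu(D_i=1)$. Least squares gives $\int q^2d\mu=\int qD_i\,d\mu\le a_Q\|q\|_\infty$. Hence $\|q\|_\infty\le Ka_Q\le K$, and the second claim follows.

If $q\le1/2$ everywhere, then $\int(D_i-q)^2d\mu\ge a_Q/4$. Otherwise $q$ equals $1/2$ somewhere, because its $\mu$-average is at most $1/2$. It then lies in $[1/4,3/4]$ on a set of volume $c$, where $|D_i-q|\ge1/4$. For small $c_0$ that set has $\mu$-mass at least $c$. Since $a_Q\le K$, the first claim follows.
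\end{proof}

Let $F$ be the event that $\sum_{t\le\tau}v_t<n$, so that the target is missed.

\begin{lemma}\label{reach}
For $n\ge1$, $0<\delta\le1$, and $1\le h\le N$,
\[
P(F\text{ and }I(D)\ge h)\le K\sqrt{\frac{n\log^2N}{\delta h}}.
\]
\end{lemma}

\begin{proof}
After stopping, keep revealing applicants, shifts, and tie-breakers through round $\lfloor N/2\rfloor$, but record no more offers. Let $\mathcal G_t$ be the history with the recorded offers removed. The event $\{t\le\tau\}$ is determined by $\mathcal H_{t-1}$. Since $v_t\le1$, we have $\sum_{t\le\tau}v_t\le2n$.

\emph{Step 1: Recorded offers reveal little.} In each round that records an offer, guess it to be the more likely status in the applicant's cell. By Lemma \ref{cell}, the expected total number of wrong guesses is at most $Kn$. Given $\mathcal G_{t-1}$, the indicators of wrong guesses determine the records, round by round. Therefore
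\begin{equation}\label{records}
H(\text{records before round }t\mid\mathcal G_{t-1})\le Kn\log N,
\end{equation}
where $H$ denotes Shannon entropy.

Let $\ell_t$ be the average of $\KL(\tilde f_i\|f_i)$ over the applicants remaining at the start of round $t$. Given $\mathcal G_{t-1}$, their tie-breakers have the original product law. Their conditional mutual information with the records is bounded by \eqref{records}. At least $N/2$ applicants remain, so \eqref{han} with $j=1$ gives $E\ell_t\le Kn\log N/N$. Hence
\begin{equation}\label{holes}
E\sum_{t\le N/2}\ell_t\le Kn\log N.
\end{equation}

\emph{Step 2: Until stopping, remaining offers are predictable.} Let $b_t$ be the average of $\min_dP(D_i=d|\mathcal H_{t-1})$ over remaining applicants. We claim that
\begin{equation}\label{predict}
\delta b_t\le K(v_t+\ell_t)\quad\text{when }t\le\tau.
\end{equation}
Fix $i$ and put $\phi(y)=P(D_i=1|\mathcal H_{t-1},R_i=y)$, with $\phi=0$ where $\tilde f_i=0$. Let $\zeta_Q=\int_Q(\tilde f_i^{1/2}-f_i^{1/2})^2$ and $\zeta=\sum_Q\zeta_Q\le\KL(\tilde f_i\|f_i)$. On a usable cell,
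\[
|Q|\phi_Q(1-\phi_Q)\le e^\Lambda\min\Big\{\int_Q\phi f_i,\int_Q(1-\phi)f_i\Big\}\le2e^\Lambda(a_Q+\zeta_Q).
\]
On any other cell, $|Q|\le\zeta_Q/c_0$. Lemma \ref{grid} now gives
\[
\delta\,\bar\phi(1-\bar\phi)\le K\Big(E_u\sum_{Q\text{ usable}}a_Q+\zeta\Big).
\]
Also, $\min_dP(D_i=d|\mathcal H_{t-1})\le2e^\Lambda\min\{\bar\phi,1-\bar\phi\}+2\zeta$. Averaging over $i$ and using Lemma \ref{cell} proves \eqref{predict}. With \eqref{holes}, we conclude that $E\sum_{t\le\tau}b_t\le Kn\log N/\delta$.

\emph{Step 3: Predictable offers have low surprisal.} Let $\lambda$ be the square root in the statement. We may assume $\lambda\le1/4$. Note that $\lambda\ge1/N$ and $\lambda\ge1/h$. By Step 2, there is a deterministic round $t\le\lceil\lambda N\rceil$ with
\[
N\,E[b_t1\{t\le\tau\}]\le\frac{Kn\log N}{\delta\lambda}.
\]
On $\{t\le\tau\}$, guess each entry of $D$ to be its more likely value given $\mathcal H_{t-1}$. The last display bounds the expected number of errors among remaining applicants. Among applicants already examined, errors can occur only for those who fell in unusable cells. In round $s$ this has conditional probability at most $K\ell_s$, because $\int_Q\tilde f_i\le K\zeta_Q$ on such cells. By \eqref{holes}, these applicants add at most $Kn\log N$ expected errors.

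Let $D^*$ equal $D$ on $\{t\le\tau\}$ and a blank symbol otherwise. It is determined by $\mathcal G_{t-1}$, the records, and the error indicators. So
\[
H(D^*|\mathcal G_{t-1})\le\frac{Kn\log^2N}{\delta\lambda}=K\lambda h.
\]
Let $B$ be the set of the first $t-1$ applicants, which is uniformly random and independent of $R$. Let $I_B$ be $-\log P(D=d|B,R_B)$ evaluated at $d=D$. Since $P(D^*=d|\mathcal G_{t-1})\le P(D=d|B,R_B)$ and $F\subseteq\{t\le\tau\}$, we have $E[I_B1_F]\le K\lambda h$. Thus
\[
P(F\text{ and }I_B\ge h/2)\le K\lambda.
\]

It remains to compare $I_B$ with $I(D)$. Given $D=d$, the difference $\Gamma=I(d)-I_B$ is the log likelihood ratio of the conditional law of $R_B$ to its unconditional law. The conditional law of $R$ has divergence $I(d)$ from its unconditional law. So \eqref{han} gives $E[\Gamma|D=d]\le\lambda I(d)$. The negative part of $\Gamma$ has conditional mean at most one, because $E[e^{-\Gamma}|D=d]\le1$. For $I(d)\ge h$, Markov's inequality yields
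\[
P(I_B<h/2\mid D=d)\le P(\Gamma>I(d)/2\mid D=d)\le2\lambda+2/h\le4\lambda.
\]
Adding the last two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
With the stated $\delta$ and $n$, and $c$ small, Lemma \ref{reach} gives $P(F\text{ and }I(D)\ge h)\le\eta/2$. Taking $K_\eta$ large ensures that $\delta\le1$ and $n\ge32/\eta$.

Enlarge the history to include the $W_i$ of applicants already examined. By Assumption \ref{law}(i), this changes none of the conditional laws above. Moreover, $W_{i_t}$ has mean $g_{i_t}(R_{i_t})$ given $R$, the enlarged history, and the draws made in round $t$. Within each cell, $Z_t$ is orthogonal to polynomials of degree less than $\alpha$. Assumption \ref{law}(iii) and Lemma \ref{cell} therefore give, conditional on the enlarged history,
\[
E[Z_tD_{i_t}]=v_t,\qquad|E[Z_tW_{i_t}]|\le\Lambda\delta^\alpha E|Z_t|\le K\delta^\alpha v_t.
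\]
The numerator and denominator of $\Delta^*(W)$ differ from the sums of these conditional means by stopped martingales. Each has second moment at most $E\sum_{t\le\tau}v_t\le2n$. With probability at least $1-\eta/2$, both are at most $\sqrt{8n/\eta}\le n/2$ in absolute value. On that event, and outside $F$,
\[
|\Delta^*(W)|\le K\delta^\alpha+2\sqrt{8/(\eta n)}\le K_\eta\delta^\alpha.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{dep}}

Draw independent standard Gumbel variables $G_d$, one for each $d\in\{0,1\}^N$. Let $S_d(r)=G_d-\sum_id_ir_i$, and let $M(r)$ maximize $S_d(r)$. Lowering $r_i$ raises only the scores of vectors with $d_i=1$, so it never costs applicant $i$ her offer.

In both models, $R$ is uniform on $[0,1]^N$. In the first, $Y(0)=0$ and $Y=D$. In the second, $Y=Y(0)=W$, where $P(W=w|R)$ is proportional to $e^{\Lambda S_w(R)}$. The log density of $R$ given $W=w$ is then $\Lambda S_w(r)-\log\sum_de^{\Lambda S_d(r)}$ plus a constant. Each of its partial derivatives lies in $[-\Lambda,\Lambda]$. This proves (b) for any values of the $G_d$.

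For (a) and (c), first average over the $G_d$. Given $R$, the variables $T_d=e^{-S_d(R)}$ are independent exponentials with rates $\rho_d=\exp(-\sum_id_iR_i)$, and $D$ indexes the smallest. So $P(D=d|R)$ is proportional to $\rho_d$. The pairs $(R_i,D_i)$ are thus independent and identically distributed, with $P(D_i=1|R_i)=1/(1+e^{R_i})$. For $\chi_i(x)=1/2-x$, relevance has mean above $0.016$ and variance at most $1/N$.

By memorylessness, given $R$, $D$, and $T_D$, each other $T_d$ exceeds $T_D$ by an exponential variable whose density is at most $\rho_d$. Therefore
\[
P(W\ne D)\le E\sum_{d\ne D}\Big(\frac{T_D}{T_d}\Big)^\Lambda\le E\Big[\sum_d\rho_d\int_0^\infty\Big(\frac{T_D}{T_D+x}\Big)^\Lambda dx\Big]=\frac{E[T_D\sum_d\rho_d]}{\Lambda-1}=\frac1{\Lambda-1}.
\]

By Markov's inequality, $P(W\ne D|G)\le2/(\Lambda-1)$ with probability at least one-half over $G$. By Chebyshev's and Markov's inequalities, $P(\kappa<0.01|G)\le N^{-1/2}$ with probability approaching one. For large $N$, fix a $G$ with both properties. Then (a) holds, and (c) follows because the two models generate the same data whenever $W=D$. \qed

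\end{document}
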